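\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\zero}{\mathbf{0}}
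\newcommand{\ws}{\mathbf{w}^{*}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Robustly Learning Monotone Generalized Linear Models\\ via Label Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit agnostic learning of Generalized Linear Models (GLMs) with Gaussian inputs. Zarifis, Wang, Diakonikolas and Diakonikolas (COLT 2025) proved that the optimal square loss can be approximated within an absolute constant factor, in polynomial time, for every monotone activation that is Lipschitz or has a bounded $(2+\zeta)$-th moment. We give a short, self-contained proof. We show that a single bit of each label, namely whether it exceeds a suitable threshold, suffices to find the hidden direction to the required accuracy. The direction is then computed by a localized Perceptron, which we analyze from scratch. The proof uses no smoothing, no Hermite analysis and no black-box learner. It also removes the $d/\eps^2$ term from the sample complexity and extends to unknown activations.
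\end{abstract}

\section{Introduction}

A Generalized Linear Model (GLM) predicts a real label from $\x\in\R^d$ as $\sigma(\w\cdot\x)$. The activation $\sigma$ is given, and the vector $\w$ has to be learned. When $\sigma$ is monotone and Lipschitz and the label noise has mean zero, the GLMtron algorithm of \citet{KKKS11} does so efficiently.

In the agnostic model \citep{Hau92,KSS94} the labels are arbitrary, and the learner competes with the loss $\opt$ of the best GLM. Loss $\opt+\eps$ appears to be out of reach in polynomial time, already for a ReLU with Gaussian inputs \citep{DKZ20,GGK20}. Without distributional assumptions, so does any constant-factor approximation \citep{DKMR22}. This leads to the following problem, in which $\calL_\sigma(\w):=\E[(\sigma(\w\cdot\x)-y)^2]$.

\begin{problem}[Robustly Learning GLMs]\label{prob}
We are given $\sigma:\R\to\R$, parameters $\eps,W>0$, and i.i.d.\ samples $(\x,y)\in\R^d\times\R$ with $\x\sim\mathcal N(\zero,\mathbf I)$. Let $\opt:=\min_{\|\w\|_2\le W}\calL_\sigma(\w)$. The task is to find $\wh\w$ with $\calL_\sigma(\wh\w)\le C\,\opt+\eps$, for an absolute constant $C$.
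\end{problem}

Following work on special classes of activations \citep{DGKKS20,WZDD23,GV24}, \citet{ZWDD25} solved Problem~\ref{prob} for all monotone Lipschitz activations. Their algorithm obtains a warm start by thresholding the labels and calling an agnostic halfspace learner. It then runs gradient descent on data augmented with decreasing amounts of Gaussian noise. Most of their proof concerns this second phase, which suggests a question:
\begin{center}
\emph{Is thresholding the labels already enough for a constant-factor approximation?}
\end{center}
We show that it is. This gives a short proof of their main theorem, with a smaller sample bound.

\begin{theorem}[Robustly Learning Monotone \& Lipschitz GLMs]\label{thm:lip}
Let $\sigma$ be monotone and $b$-Lipschitz, and let $\eps,W>0$. From $N=\wt O(d(bW)^2/\eps)$ samples, one can compute in time $\poly(d,N)$ a vector $\wh\w$ with $\|\wh\w\|_2\le W$ that, with high probability, satisfies $\calL_\sigma(\wh\w)\le C\,\opt+\eps$. The constant $C$ does not depend on $\sigma,\eps,d,b$ or $W$.
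\end{theorem}

We also prove the more general forms of their result, for bounded monotone activations (Theorem~\ref{thm:main}) and for monotone activations with a bounded $(2+\zeta)$-th moment (Corollary~\ref{cor:mom}). In all three statements, the sample bound of \citet{ZWDD25} has an additional $d/\eps^2$ term. Their theorem for bounded activations also depends on a bound for $\|\sigma'\|_{L_2}$, which we do not need.

\medskip\noindent{\bf Comparison to Prior Work\;}
The proof of \citet{ZWDD25} has four parts:
(i) an alignment inequality for gradients smoothed by the Ornstein--Uhlenbeck semigroup;
(ii) an induction that couples the smoothing parameter to the unknown angle;
(iii) a bound on the Hermite tails of monotone functions, proved through staircase approximations and a second smoothing operator; and
(iv) an initialization that invokes the halfspace learner of \citet{DKTZ22}.
We replace (i)--(iii) by one elementary inequality (Proposition~\ref{prop:struct}), and we prove the halfspace guarantee instead of citing it.

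We know of no earlier proof that avoids this machinery. \citet{WZDD25} handle unknown activations, with a sample bound quadratic in $d$; they import the error bound resulting from (iii) and add a spectral subroutine. \citet{DKM26} analyze gradient descent without augmentation. Their approximation ratio depends on the activation and the warm start, and they show that it is constant for biased ReLUs.

Several of our ingredients are borrowed. Label thresholding comes from the initialization of \citet[Appendix~F.3]{ZWDD25}. So does the idea of finding a good threshold by integrating over all thresholds and applying Cauchy--Schwarz. Their argument treats the tail of $\sigma$ and yields a warm start. Our contribution is a weight function that makes such an argument work at every scale, down to the final accuracy. Constant-factor agnostic learning of biased Gaussian halfspaces is due to \citet{DKS18} and \citet{DKTZ22}. Section~\ref{sec:half} is a compact version of their localization approach. It uses bands, as in \citet{ABL17}, and Perceptron updates, as in \citet{YZ17} and \citet{She21}.

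\medskip\noindent{\bf Remark\;}
We take $\sigma$ to be non-decreasing, negating $\sigma$ and $y$ if necessary. We assume $\E[y^2]<\infty$, since otherwise there is nothing to prove. It suffices to reach loss $O(\opt+\eps)$, because $\eps$ can be divided by a constant. We may therefore assume $\eps\le B^2/2$ when $|\sigma|\le B$, and $\eps\le(bW)^2/2$ in Theorem~\ref{thm:lip}; otherwise every admissible vector reaches this loss. Running times count real arithmetic operations and evaluations of $\sigma$ and of elementary functions.

\medskip\noindent{\bf Organization\;}
Section~\ref{sec:struct} relates the square loss to the noise in the thresholded labels. Section~\ref{sec:half} analyzes the halfspace learner, and Section~\ref{sec:glm} combines the two. Appendix~\ref{app:facts} proves three standard facts. Appendix~\ref{app:compare} treats two side points in the formulation of \citet{ZWDD25}.

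\subsection{Technical Overview}

\noindent{\bf Label Thresholding\;}
Let $\ws$ be the target direction and $f=\sigma(\ws\cdot\x)$. By monotonicity, $\1\{f>\tau\}$ is a halfspace with normal $\ws$, and $\1\{y>\tau\}$ is a noisy version of it. Each level $\tau$ thus gives a halfspace problem with the same solution. Some of these problems may be very noisy, but we can try all of them, and only one has to succeed.

\medskip\noindent{\bf The Cost of Corrupting Every Level\;}
Suppose that every level is too noisy to locate $\ws$ within distance about $s$. Place knots on the real line at spacing $s$, and let $V$ be the mean squared increment of $\sigma$ between knots. Moving $\ws$ by $O(s)$ costs $O(V)$ in square loss, so we want to show $V\lesssim\opt$. We weight the level $\tau$ by its distance $r(\tau)$ to the values of $\sigma$ at the knots. Since all levels are noisy, the total weighted noise is $\Omega(V)$. Since $r$ is $1$-Lipschitz and $\E[r(f)^2]\le V$, it is also at most $\sqrt{V\opt}+\opt$. Hence $V\lesssim\opt$.

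\medskip\noindent{\bf Learning One Level\;}
Given $\w$ within distance $s$ of $\ws$, we average the Perceptron update over a band around the current hyperplane. After scaling, this average is within $s/4$ of the component of $\ws$ orthogonal to $\w$. One step therefore brings us within $s/2$ of $\ws$. The same estimate holds at $\w=\zero$, so there is no separate initialization.

\subsection{Preliminaries}

We write $A\lesssim A'$ if $A\le CA'$ for an absolute constant $C$, and $\wt O(\cdot)$ hides factors polylogarithmic in its argument. Let $a_+=\max\{a,0\}$. For $\w$ a unit vector or $\zero$, put
\[
\x^{\perp\w}:=\x-(\w\cdot\x)\w,\qquad h_{\w,t}(\x):=\1\{\w\cdot\x>t\}.
\]

\noindent{\bf Gaussian Space\;}
Inside probabilities and expectations, $z$ is a standard normal variable, and $\phi$ is its density. For a random variable $X$ let $\|X\|_{L_p}=\E[|X|^p]^{1/p}$, and for $F:\R\to\R$ let $\|F\|_{L_p}=\|F(z)\|_{L_p}$. We use the identity $\E[z\1\{z>t\}]=\phi(t)$ and the tail bound
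\begin{equation}\label{eq:tail}
\pr[z>|t|]\le\min\{2,1/|t|\}\,\phi(t).
\end{equation}

\begin{fact}[Rotation]\label{fct:rot}
Let $\bu,\bv$ be unit vectors and $p\in\{1,2\}$. If $F$ is continuous with finitely many linear pieces, then $\|F(\bu\cdot\x)-F(\bv\cdot\x)\|_{L_p}\le2\|\bu-\bv\|_2\|F'\|_{L_p}$. Moreover, $\pr[h_{\bu,t}(\x)\ne h_{\bv,t}(\x)]\le2\|\bu-\bv\|_2\,\phi(t)$ for every $t$.
\end{fact}

\begin{fact}[Small Events]\label{fct:small}
Let $A\subseteq S$ be events, with $z$ independent of $S$. If $\pr[A]\le q$ and $\pr[S]\le Kq$ for some $K\ge1$, then $\E[z^2\1_A]\le4q\ln(2K)$.
\end{fact}

\begin{fact}[Selection]\label{fct:select}
Let $\mathcal F$ be a finite set of functions $\R^d\to[-B,B]$. Draw $O((B^2/\eps)\log(2|\mathcal F|/\beta))$ samples, clip their labels to $[-B,B]$, and let $\wh F\in\mathcal F$ minimize the empirical square loss. With probability at least $1-\beta$,
\[
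\E[(\wh F(\x)-y)^2]\le8\min_{F\in\mathcal F}\E[(F(\x)-y)^2]+4\eps.
\]
\end{fact}

\section{Label Thresholding and Its Connection to the $L_2^2$ Loss}\label{sec:struct}

In this section we fix a non-decreasing $\sigma:\R\to[-B,B]$ and an arbitrary unit vector $\ws$, and we put $f=\sigma(\ws\cdot\x)$. The activation need not be continuous.

\subsection{Clean Levels}

A \emph{level} is a number $\tau$ with $\inf\sigma<\tau<\sup\sigma$. Its \emph{offset} and \emph{noise rate} are
\[
t_\tau:=\inf\{u\in\R:\sigma(u)>\tau\},\qquad
\eta_\tau:=\pr\big[\1\{y>\tau\}\ne\1\{f>\tau\}\big].
\]
The offset is finite, and $\1\{f>\tau\}=h_{\ws,t_\tau}(\x)$ almost surely. We compare the noise rate with
\[
m_s(t):=\frac{s\,\phi(t)}{1+s|t|}.
\]
Informally, $m_s(t)$ is the mass that changes sides when a halfspace with offset $t$ is rotated by the angle $s$. It increases with $s$ and decreases with $|t|$.

\begin{definition}[Clean Level]
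For $s,\delta>0$, a level $\tau$ is $(s,\delta)$-clean if $\eta_\tau+\delta\le m_s(t_\tau)/128$.
\end{definition}

\begin{proposition}[Main Structural Result]\label{prop:struct}
Let $s=2^{-k}$ for an integer $k\ge0$, and suppose that no level is $(s,\delta)$-clean. Then every unit vector $\w$ with $\|\w-\ws\|_2\le2s$ satisfies $\calL_\sigma(\w)\lesssim\calL_\sigma(\ws)+B^2\delta$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:struct}}

Let $M=1/s$, which is an integer multiple of $s$. The multiples of $s$ in $[-M,M]$ are the \emph{knots}. They divide $[-M,M]$ into closed \emph{cells} $I$ of length $s$. Let $a_I\ge0$ be the difference between the values of $\sigma$ at the endpoints of $I$. Define
\begin{gather*}
V:=\sum_I a_I^2\,\pr[z\in I]+\E[(f-\sigma(M))_+^2]+\E[(\sigma(-M)-f)_+^2],\\
r(\tau):=\min\{|\tau-\sigma(u)|:u\text{ is a knot}\}\qquad(\tau\in\R).
\end{gather*}
We need two lemmas. The first shows that $V$ bounds the effect of moving $\ws$.

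\begin{lemma}\label{lem:upper}
We have $\|r(f)\|_{L_2}\le\sqrt V$. If $\w$ is a unit vector with $\|\w-\ws\|_2\le2s$, then $\|\sigma(\w\cdot\x)-f\|_{L_2}\le6\sqrt V$.
\end{lemma}

\begin{proof}
Let $F$ agree with $\sigma$ at the knots, be linear on each cell, and be constant on $(-\infty,-M]$ and on $[M,\infty)$. Consider the three functions $r\circ\sigma$, $|\sigma-F|$ and $s|F'|$. By monotonicity, each is at most $a_I$ in the interior of a cell $I$, at most $\sigma(u)-\sigma(M)$ at $u>M$, and at most $\sigma(-M)-\sigma(u)$ at $u<-M$. So each has $L_2$ norm at most $\sqrt V$. This gives the first claim. By the triangle inequality and Fact~\ref{fct:rot},
\[
\|\sigma(\w\cdot\x)-f\|_{L_2}\le2\|\sigma-F\|_{L_2}+4s\|F'\|_{L_2}\le6\sqrt V.\qedhere
\]
\end{proof}

The second lemma bounds $V$ by an integral. All integrals in $\tau$ are taken over the set of levels.

\begin{lemma}\label{lem:lower}
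$V\le8e\int r(\tau)\,m_s(t_\tau)\dd\tau$.
\end{lemma}

\begin{proof}
We match the terms of $V$ with disjoint sets of levels.

Fix a cell $I$, and consider the levels strictly between the values of $\sigma$ at its endpoints. On this interval the graph of $r$ is a triangle of area $a_I^2/4$. For these levels $t_\tau\in I$, so $s|t_\tau|\le1$. The density $\phi$ varies on $I$ by a factor of at most $e^{sM}=e$. Hence
\[
m_s(t_\tau)\ge s\phi(t_\tau)/2\ge\pr[z\in I]/(2e),
\]
and these levels contribute at least $a_I^2\,\pr[z\in I]/(8e)$ to the integral.

For a level $\tau>\sigma(M)$ we have $r(\tau)=\tau-\sigma(M)$ and $t_\tau\ge1/s$. By \eqref{eq:tail}, $m_s(t_\tau)\ge\phi(t_\tau)/(2t_\tau)\ge\pr[f>\tau]/2$. These levels therefore contribute at least
\[
\frac12\int(\tau-\sigma(M))_+\,\pr[f>\tau]\dd\tau=\frac14\,\E[(f-\sigma(M))_+^2].
\]
Likewise, a level $\tau<\sigma(-M)$ has $t_\tau\le-1/s$ and $m_s(t_\tau)\ge\pr[f\le\tau]/2$. These levels contribute at least $\frac14\E[(\sigma(-M)-f)_+^2]$.
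\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:struct}]
Write $\calL^*=\calL_\sigma(\ws)=\E[(y-f)^2]$. The bits $\1\{y>\tau\}$ and $\1\{f>\tau\}$ differ only if $\tau$ lies between $y$ and $f$. For such $\tau$ we have $r(\tau)\le r(f)+|y-f|$, because $r$ is $1$-Lipschitz. Tonelli's theorem, Cauchy--Schwarz and Lemma~\ref{lem:upper} give
\[
\int r(\tau)\,\eta_\tau\dd\tau\le\E\big[|y-f|\,(r(f)+|y-f|)\big]\le\sqrt{V\calL^*}+\calL^*.
\]
Since no level is clean, $m_s(t_\tau)\le128(\eta_\tau+\delta)$ for all levels. Also $\int r(\tau)\dd\tau\le4B^2$. Lemma~\ref{lem:lower} now yields
\[
V\le1024e\,\big(\sqrt{V\calL^*}+\calL^*+4B^2\delta\big).
\]
As $V$ is finite, it follows that $V\lesssim\calL^*+B^2\delta$. Finally, $\calL_\sigma(\w)\le2\calL^*+72V$ by Lemma~\ref{lem:upper}.
\end{proof}

\section{Learning a Clean Level via the Localized Perceptron}\label{sec:half}

In this section the examples are pairs $(\x,\ell)$ with $\x\sim\mathcal N(\zero,\mathbf I)$ and $\ell\in\{0,1\}$, and an offset $t\in\R$ is given. At a point $\w$ and a scale $s$, the update vector is
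\begin{equation}\label{eq:g}
\g:=\frac{\ell-h_{\w,t}(\x)}{\phi(t)}\,\1_S\,\x^{\perp\w},
\qquad\text{where }S:=\big\{|\w\cdot\x-t|\le2s(1+s|t|)\big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Localized Perceptron}\label{alg:half}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Offset $t$; $T$ batches of $n$ examples $(\x,\ell)$
\STATE $\w^{(0)}=\zero$
\FOR{$j=0,\dots,T-1$}
\STATE Let $\wh\g$ be the average of \eqref{eq:g} over the next batch, with $\w=\w^{(j)}$ and $s=2^{-j}$
\STATE $\w^{(j+1)}=(\w^{(j)}+\wh\g)/\|\w^{(j)}+\wh\g\|_2$ \quad (the basis vector $\e_1$ if the denominator is $0$)
\ENDFOR
\STATE {\bfseries Return:} $\w^{(1)},\dots,\w^{(T)}$
\end{algorithmic}
\end{algorithm}

Fix a unit vector $\ws$ and write $h^*=h_{\ws,t}(\x)$. Let $\eta>0$ be an upper bound on $\pr[\ell\ne h^*]$.

\begin{proposition}[Convergence]\label{prop:half}
Let $1\le k\le T$. Suppose that $\eta\le m_{2^{1-k}}(t)/128$ and $n\ge64\,dT\ln(2/\eta)/\eta$. Then $\|\w^{(k)}-\ws\|_2\le2^{-k}$ with probability at least $9/10$.
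\end{proposition}

The proof rests on the following bounds for the first two moments of $\g$.

\begin{lemma}\label{lem:g}
Suppose that either $\w=\zero$ and $s=1$, or $\w$ is a unit vector and $\|\w-\ws\|_2\le s\le1/2$. If $\eta\le m_s(t)/128$, then
\[
\big\|\E[\g]-(\ws)^{\perp\w}\big\|_2\le\frac s8,
\qquad
\E\big[\|\g\|_2^2\big]\le\frac{d\,s^2\ln(2/\eta)}{10\,\eta}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=1+s|t|\ge1$. The vector $\x^{\perp\w}$ has mean zero and is independent of $\w\cdot\x$. So the term $h_{\w,t}$ does not contribute to the mean, and
\begin{equation}\label{eq:split}
\phi(t)\,\E[\g]=\E[h^*\1_S\,\x^{\perp\w}]+\E[(\ell-h^*)\1_S\,\x^{\perp\w}].
\end{equation}

\noindent{\bf Signal.}
We claim that the first term equals $\kappa\,\phi(t)(\ws)^{\perp\w}$ for some $\kappa\in[15/16,1]$. If $\w=\zero$, then $S$ always holds and $\E[h^*\x]=\phi(t)\ws$. If $\w=\ws$, both sides vanish.

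Otherwise, write $\ws=\w\cos\theta+\bv\sin\theta$ with a unit vector $\bv\perp\w$. Here $0<\sin\theta\le s$ and $1-\cos\theta\le s^2/2$. By independence, the first term is a multiple of $\bv$. Conditioning on $u=\w\cdot\x$ shows that its coefficient is
\[
\int_{|u-t|\le2s\lambda}\phi(u)\,\phi\Big(\frac{t-u\cos\theta}{\sin\theta}\Big)\dd u
=\phi(t)\int_{|u-t|\le2s\lambda}\phi\Big(\frac{u-t\cos\theta}{\sin\theta}\Big)\dd u
=\kappa\,\phi(t)\sin\theta,
\]
where $\kappa=\pr[|z\sin\theta-t(1-\cos\theta)|\le2s\lambda]\ge\pr[|z|\le2]\ge15/16$. The first equality holds because the integrand on the left is symmetric in $u$ and $t$. The claim follows, since $(\ws)^{\perp\w}=\bv\sin\theta$.

\smallskip\noindent{\bf Noise.}
We first check that $\pr[S]\le4s\lambda\,\phi(t)\,e^{2\lambda^2}$. For a unit vector $\w$, the band has width $4s\lambda$, and $\phi(t+a)\le\phi(t)e^{|at|}\le\phi(t)e^{2\lambda^2}$ when $|a|\le2s\lambda$. For $\w=\zero$ and $s=1$, the claimed bound is at least $4\phi(0)>1$.

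Let $A=S\cap\{\ell\ne h^*\}$, $q=s\phi(t)/(128\lambda)$ and $K=512\,e^{3\lambda^2}$. Then $\pr[A]\le\eta\le q$ and, as $\lambda^2\le e^{\lambda^2}$, we have $\pr[S]\le Kq$. Moreover, $\ln(2K)\le10\lambda^2$. For a unit vector $\bu\perp\w$, the Gaussian $\bu\cdot\x$ is independent of $S$. By Cauchy--Schwarz and Fact~\ref{fct:small},
\[
\E[|\bu\cdot\x|\,\1_A]\le\sqrt{q\cdot40q\lambda^2}\le8q\lambda=s\phi(t)/16.
\]
The second term of \eqref{eq:split} is orthogonal to $\w$, so its norm is at most $s\phi(t)/16$. Together with $(1-\kappa)\|(\ws)^{\perp\w}\|_2\le s/16$, this proves the bound on the mean.

\smallskip\noindent{\bf Second moment.}
We have $\pr[h^*\ne h_{\w,t}(\x)]\le2s\phi(t)$, by Fact~\ref{fct:rot} if $\w$ is a unit vector and by \eqref{eq:tail} if $\w=\zero$. Also $128\eta\le s\phi(t)$. So the event $A'=\{\ell\ne h_{\w,t}(\x)\}$ has probability at most $3s\phi(t)$. Apply Fact~\ref{fct:small} to each coordinate of $\x$, with $A'$ inside the sure event, $q=3s\phi(t)$ and $K=1/\eta$. This gives
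\[
\E\big[\|\g\|_2^2\big]\le\frac{\E[\|\x\|_2^2\,\1_{A'}]}{\phi(t)^2}
\le\frac{12\,d\,s^2\ln(2/\eta)}{s\phi(t)}
\le\frac{d\,s^2\ln(2/\eta)}{10\,\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Let $0\le j<k$, $s=2^{-j}$ and $\w=\w^{(j)}$. Condition on the earlier batches and suppose that $\|\w-\ws\|_2\le s$, which is true for $j=0$. Since $s\ge2^{1-k}$, Lemma~\ref{lem:g} applies. By Chebyshev's inequality, $\|\wh\g-\E[\g]\|_2\le s/8$ except with probability $64\,\E[\|\g\|_2^2]/(ns^2)\le1/(10T)$. Outside this exceptional event,
\[
\|\wh\g-(\ws)^{\perp\w}\|_2\le s/4.
\]

If $j=0$, this reads $\|\wh\g-\ws\|_2\le1/4$. Normalization then moves $\wh\g$ by at most $1/4$, so $\|\w^{(1)}-\ws\|_2\le1/2$.

If $j\ge1$, then $\|\w+\wh\g\|_2\ge1$ because $\wh\g\perp\w$. Normalization is thus the projection onto the unit ball, which does not increase the distance to $\ws$. Since $\w+(\ws)^{\perp\w}-\ws=(1-\w\cdot\ws)\w$ and $s\le1/2$,
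\[
\|\w^{(j+1)}-\ws\|_2\le(1-\w\cdot\ws)+s/4\le s^2/2+s/4\le s/2.
\]
Induction and a union bound over $j$ finish the proof.
\end{proof}

\section{Label Thresholding Efficiently Learns Monotone GLMs}\label{sec:glm}

We now prove the general form of the result. As in Theorem~4.1 and Corollary~4.3 of \citet{ZWDD25}, the scale of the target is absorbed into $\sigma$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:mom}. In these two statements, $\opt$ is therefore the optimal loss over unit vectors. Unknown scales are handled in the proof of Theorem~\ref{thm:lip} and in Appendix~\ref{app:compare}.

\begin{theorem}[Learning Bounded Monotone Activations]\label{thm:main}
Let $\sigma:\R\to[-B,B]$ be monotone. From $N=O\big(d(B^2/\eps)\log^3(B^2/\eps)\big)$ samples, one can compute in time $\poly(d,N)$ a unit vector $\wh\w$ that, with probability at least $2/3$, satisfies $\calL_\sigma(\wh\w)\le C\,\opt+\eps$ for an absolute constant $C$.
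\end{theorem}

Algorithm~\ref{alg:main} produces a list of candidate directions without looking at $\sigma$. The activation is used only to choose from the list.

\begin{algorithm}[h]
\caption{Candidate Directions via Label Thresholding}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Parameter $\delta\in(0,1/2]$; sample access to $(\x,y)$
\STATE $T=\lceil\log_2(1/\delta)\rceil$; \ $n=\lceil64\,dT\ln(2/\delta)/\delta\rceil$; \ $\calU=\{\e_1\}$
\STATE Draw $nT$ samples $(\x^{(i)},y^{(i)})$ and split them into $T$ batches of size $n$
\FOR{$\tau\in\{-\infty,y^{(1)},\dots,y^{(nT)}\}$ and $t\in\delta\Z$ with $\phi(t)\ge\delta$}
\STATE Run Algorithm~\ref{alg:half} with offset $t$ on the examples $(\x^{(i)},\1\{y^{(i)}>\tau\})$; add its outputs to $\calU$
\ENDFOR
\STATE {\bfseries Return:} $\calU$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[A Good Candidate]\label{prop:list}
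Algorithm~\ref{alg:main} uses $O((d/\delta)\log^3(1/\delta))$ samples. Its running time and $|\calU|$ are at most $\poly(d/\delta)$. For every fixed non-decreasing $\sigma:\R\to[-B,B]$ and unit vector $\ws$, with probability at least $9/10$ some $\w\in\calU$ satisfies $\calL_\sigma(\w)\lesssim\calL_\sigma(\ws)+B^2\delta$.
\end{proposition}

\begin{proof}
The resource bounds are immediate. No level is $(2^{-T},\delta)$-clean, since $m_s\le s$ and $2^{-T}\le\delta$. Let $k\in\{0,\dots,T\}$ be the least index for which no level is $(2^{-k},\delta)$-clean. By Proposition~\ref{prop:struct}, it suffices to find $\w\in\calU$ with $\|\w-\ws\|_2\le2\cdot2^{-k}$. If $k=0$, take $\w=\e_1$.

If $k\ge1$, fix a $(2^{1-k},\delta)$-clean level $\tau$. Let $t$ be $t_\tau$ rounded toward zero to a multiple of $\delta$, and put $\eta=\eta_\tau+\delta$. These choices do not depend on the sample. Since $|t-t_\tau|\le\delta$ and $|t|\le|t_\tau|$,
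\[
\pr\big[\1\{y>\tau\}\ne h_{\ws,t}(\x)\big]\le\eta
\qquad\text{and}\qquad
\delta\le\eta\le m_{2^{1-k}}(t)/128\le\phi(t).
\]
By Proposition~\ref{prop:half}, the run with offset $t$ and labels $\1\{y^{(i)}>\tau\}$ has $\|\w^{(k)}-\ws\|_2\le2^{-k}$ with probability at least $9/10$. Algorithm~\ref{alg:main} performs exactly this run. Indeed, it tries the offset $t$, and the largest of its thresholds not exceeding $\tau$ labels the sample in the same way as $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $\delta=\eps/B^2$. Then apply Fact~\ref{fct:select} with $\beta=1/10$ to the functions $\sigma(\w\cdot\x)$, $\w\in\calU$. This takes $O(\log(d/\delta)/\delta)$ fresh samples. By Proposition~\ref{prop:list} for an optimal $\ws$, the selected vector has loss $O(\opt+\eps)$ with probability at least $4/5$.
\end{proof}

Here and below, the failure probability can be reduced to any $\beta$ at the cost of a factor $O(\log(1/\beta))$ in the sample size. It suffices to pool the lists from $O(\log(1/\beta))$ independent runs and to apply Fact~\ref{fct:select} with $\beta/2$.

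\subsection{Unbounded Activations and Proof of Theorem~\ref{thm:lip}}

Let $\bar\sigma$ denote $\sigma$ clipped to $[-B,B]$. Suppose that
\begin{equation}\label{eq:clip}
\E\big[\sigma(\w\cdot\x)^2\,\1\{|\sigma(\w\cdot\x)|>B\}\big]\le\eps\quad\text{for all admissible }\w.
\end{equation}
Then $\calL_\sigma(\w)^{1/2}$ and $\calL_{\bar\sigma}(\w)^{1/2}$ differ by at most $\sqrt\eps$ for all these $\w$. It is therefore enough to solve the problem for $\bar\sigma$.

\begin{corollary}[Bounded $(2+\zeta)$-th Moment]\label{cor:mom}
Let $\sigma$ be monotone with $\E[|\sigma(z)|^{2+\zeta}]\le B_\sigma$ for some $\zeta>0$. Then the conclusion of Theorem~\ref{thm:main} holds with $N=\wt O\big(d(B_\sigma/\eps)^{2/\zeta}/\eps\big)$.
\end{corollary}

\begin{proof}
For unit vectors $\w$, the left side of \eqref{eq:clip} is at most $B_\sigma/B^\zeta$. Take $B=(B_\sigma/\eps)^{1/\zeta}$ and apply Theorem~\ref{thm:main} to $\bar\sigma$.
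\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Subtract $\sigma(0)$ from $\sigma$ and from $y$, so that $|\sigma(u)|\le b|u|$. Let $B=bWR$ with $R=2\sqrt{\ln(3b^2W^2/\eps)}$. For $\|\w\|_2\le W$, the left side of \eqref{eq:clip} is at most
\[
(bW)^2\,\E[z^2\1\{|z|>R\}]\le(bW)^2e^{-R^2/4}\,\E[z^2e^{z^2/4}]=\tfrac{2\sqrt2}{3}\,\eps\le\eps.
\]
Write an optimal vector as $\alpha^*\ws$, with $\alpha^*\in[0,W]$ and $\|\ws\|_2=1$. Run Algorithm~\ref{alg:main} with $\delta=\eps/B^2$, and apply Proposition~\ref{prop:list} to the activation $u\mapsto\bar\sigma(\alpha^*u)$. With probability at least $9/10$, some $\w\in\calU$ has $\calL_{\bar\sigma}(\alpha^*\w)\lesssim\opt+\eps$.

Since $\bar\sigma$ is $b$-Lipschitz, rounding $\alpha^*$ down to a multiple of $\sqrt\eps/b$ changes $\bar\sigma(\alpha^*\w\cdot\x)$ by at most $\sqrt\eps$ in $L_2$. We may thus apply Fact~\ref{fct:select} to the functions
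\[
\bar\sigma(\alpha\w\cdot\x),\qquad\w\in\calU,\quad\alpha\in(\sqrt\eps/b)\Z\cap[0,W],
\]
and return the selected vector $\alpha\w$. There are $\poly(d/\delta)$ such functions, so the total sample size is $O((d/\delta)\log^3(1/\delta))=\wt O(d(bW)^2/\eps)$.
\end{proof}

\subsection{Unknown Activations}

Because Algorithm~\ref{alg:main} does not use $\sigma$, it also applies in the setting of \citet{WZDD25}. The resulting sample bound is nearly linear in $d$.

\begin{corollary}[Single-Index Models]\label{cor:sim}
Let $\opt$ be the infimum of $\calL_\sigma(\w)$ over all unit vectors $\w$ and all non-decreasing $\sigma:\R\to[-B,B]$. From $N=\wt O(dB^2/\eps+B^3/\eps^{3/2})$ samples, one can compute in time $\poly(d,N)$ such a pair $(\wh\w,\wh\sigma)$ that, with probability at least $2/3$, satisfies $\calL_{\wh\sigma}(\wh\w)\le C\,\opt+\eps$ for an absolute constant $C$.
\end{corollary}

\begin{proof}
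Partition $\R$ into $Q=\lceil B^2/\eps\rceil$ intervals of equal Gaussian mass. Let $\Sigma$ be the set of non-decreasing functions that are constant on each interval and take values in $\sqrt\eps\,\Z\cap[-B,B]$. Such a function is determined by how many intervals receive each value, so $\log|\Sigma|=\wt O(B/\sqrt\eps)$.

Let $\sigma:\R\to[-B,B]$ be non-decreasing. On each interval, replace $\sigma$ by one of its values there. The oscillations of $\sigma$ on the intervals sum to at most $2B$, so the squared $L_2$ error is at most $4B^2/Q\le4\eps$. Rounding the values toward zero then gives a member of $\Sigma$ within $L_2$ distance $3\sqrt\eps$ of $\sigma$.

Apply Proposition~\ref{prop:list}, with $\delta=\eps/B^2$, to a pair of loss at most $\opt+\eps$. With probability at least $9/10$, some pair in $\calU\times\Sigma$ then has loss $O(\opt+\eps)$. Select a pair by Fact~\ref{fct:select}. For each $\w\in\calU$ the empirical loss is a sum over the $Q$ intervals, so dynamic programming minimizes it over $\Sigma$ in polynomial time.
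\end{proof}

\section{Conclusions and Open Problems}

Under the Gaussian distribution, a constant-factor approximation for a monotone GLM can be obtained from the best of its threshold problems. Two questions remain. First, our constant $C$ is large, and we do not know how small a ratio thresholding can achieve. Second, \citet{Zhe26} recently gave a constant-factor learner for biased halfspaces under log-concave marginals. An analogue of Proposition~\ref{prop:struct} for such marginals would be a natural route to monotone GLMs beyond the Gaussian case, a problem posed by \citet{ZWDD25}.

\appendix
\section*{Appendix}

\section{Proofs of the Preliminary Facts}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fct:rot}]
This is the rotation argument of Maurey and Pisier \citep{Pis86}. We may assume $d\ge2$, by adding a coordinate. Let $\bu_\omega$, $0\le\omega\le\theta$, be a shortest unit-speed arc from $\bu$ to $\bv$ on the sphere. Then $\theta\le2\|\bu-\bv\|_2$ and, almost surely,
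\[
F(\bv\cdot\x)-F(\bu\cdot\x)=\int_0^\theta F'(\bu_\omega\cdot\x)\,(\dot\bu_\omega\cdot\x)\dd\omega.
\]
The variables $\bu_\omega\cdot\x$ and $\dot\bu_\omega\cdot\x$ are independent standard Gaussians. So the integrand has $L_p$ norm at most $\|F'\|_{L_p}$, and Minkowski's inequality gives the first claim. For the second, take $p=1$, let $F$ rise linearly from $0$ to $1$ on $[t,t+\xi]$ and be constant on either side, and let $\xi\to0$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fct:small}]
The inequality $a\le e^{a-1}$ at $a=z^2/4-\ln K$ gives $z^2/4\le\ln K+e^{z^2/4}/(eK)$. By independence, $\E[e^{z^2/4}\1_A]\le\E[e^{z^2/4}\1_S]=\sqrt2\,\pr[S]\le\sqrt2Kq$. Therefore $\E[z^2\1_A]\le4q(\ln K+\sqrt2/e)\le4q\ln(2K)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fct:select}]
Let $\bar y$ be the clipped label and $\mu_F=\E[(F(\x)-\bar y)^2]$. The variable $(F(\x)-\bar y)^2$ lies in $[0,4B^2]$, so its variance is at most $4B^2\mu_F$. By Bernstein's inequality, its average over $n$ samples is within $(\mu_F+\eps)/2$ of $\mu_F$, except with probability $2e^{-\Omega(n\eps/B^2)}$. By a union bound, with probability at least $1-\beta$ we have $\mu_{\wh F}\le3\mu_F+2\eps$ for all $F\in\mathcal F$. Both $|F(\x)-\bar y|$ and $|\bar y-y|$ are at most $|F(\x)-y|$. Hence
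\[
\E[(\wh F(\x)-y)^2]\le2\mu_{\wh F}+2\,\E[(\bar y-y)^2]\le8\,\E[(F(\x)-y)^2]+4\eps.\qedhere
\]
\end{proof}

\section{Detailed Comparison with the Original Statement}\label{app:compare}

Neither of the following remarks is used in the proofs above.

\medskip\noindent{\bf Unknown Scale\;}
\citet{ZWDD25} pass from the unit sphere to the ball of radius $W$ by a search over scales. The same can be done in Theorem~\ref{thm:main}, within the same sample bound. Let $\Psi(\alpha)=\E[|\sigma(\alpha z)-\sigma(0)|]\in[0,2B]$. For $0\le\alpha\le\alpha'$, the value $\sigma(\alpha z)$ lies between $\sigma(0)$ and $\sigma(\alpha'z)$, so
\[
\E[(\sigma(\alpha'z)-\sigma(\alpha z))^2]\le2B\,\E[|\sigma(\alpha'z)-\sigma(\alpha z)|]=2B\,(\Psi(\alpha')-\Psi(\alpha)).
\]
Hence $O(B^2/\eps)$ scales represent all of $[0,W]$ up to squared error $\eps$. They depend only on $\sigma$, $W$ and $\eps$, and can be fixed in advance. They replace the grid in the proof of Theorem~\ref{thm:lip}.

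\medskip\noindent{\bf The Convergence Region\;}
Theorem~4.1 of \citet{ZWDD25} also records that the angle $\theta$ between $\wh\w$ and $\ws$ lies in a ``convergence region'', which is an intermediate step in their analysis. One condition defining this region compares $\theta$ with the angle of their warm start, and is specific to their algorithm. The other is $\sin^2\theta\,\|\mathrm T_{\cos\theta}\sigma'\|_{L_2}^2\lesssim\opt+\eps$, where $\mathrm T_\rho$ is the Ornstein--Uhlenbeck operator. This condition follows from the loss bound. With $\rho=\cos\theta$ and $c_i$ the normalized Hermite coefficients of $\sigma$, its left side equals
\[
\sum_{i\ge1}c_i^2\,i\rho^{2i-2}(1-\rho^2)\le\sum_{i\ge1}c_i^2(1-\rho^{2i})\le2\sum_{i\ge1}c_i^2(1-\rho^i)=\E[(\sigma(\wh\w\cdot\x)-\sigma(\ws\cdot\x))^2],
\]
and the last quantity is at most $2\calL_\sigma(\wh\w)+2\,\opt$.

\end{document}
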